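# FORCING CONJUGACY WITH MORE MOMENTS: HORIZON-FREE ERROR BOUNDS FOR ANALYTIC MODELS ON COMPACT SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Moment matching keeps a sequential Bayesian belief finite-dimensional by projecting it onto an exponential family after each observation. We bound the total error of infinitely many such projections when all moments up to degree $k$ are matched. The parameter set is compact, and the law of each observation depends analytically and nondegenerately on a polynomial function of the parameter. For every prior and every adaptive policy, the approximate posterior stays within $Ce^{-ck}$ of the exact posterior in total variation at all times, with probability at least $1-Ce^{-ck}$ under that prior. This requires no convexity, identifiability or excitation. For priors comparable to the uniform law on a cube, and persistently exciting designs, we obtain a similar guarantee at every parameter value, with an error that also vanishes over time. In fixed dimension, no exponential family has a better worst-case rate in its number of parameters, apart from the constant in the exponent.

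## 1 INTRODUCTION

We study learning problems in which experiments are chosen one at a time, each outcome reveals partial information about a fixed unknown parameter, and the belief must be stored in a fixed number of coordinates. Examples include the following:

- A dealer quotes prices and infers the value of an asset from the trades that follow (Das and Magdon-Ismail 2009).
- A rating system arranges games and infers skills from the results (Herbrich, Minka, and Graepel 2006).
- A seller posts prices and infers a demand curve from purchases (Chhabra and Das 2011).

None of these models has a convenient conjugate prior. The usual remedy is moment matching, also called assumed density filtering (Opper 1998, Minka 2001). After each application of Bayes' rule, the posterior is replaced by the member of a chosen family that has the same low-order moments.

Chen and Ryzhov (2016) asked whether learning survives this repeated approximation. They proved consistency for several two-moment schemes by writing the mean update as a stochastic approximation (SA) algorithm satisfying a convexity condition. Chen and Ryzhov (2020) treated further models. Lee et al. (2026) proved a Bernstein–von Mises theorem for a Gaussian one-pass scheme that is started from a batch estimate.

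A decision-maker needs more than this. The entire belief is used at every stage, the experiments may depend on it in any way, and the likelihood may have several modes or fail to identify the parameter. We therefore ask whether a family of *fixed* dimension can stand in for the exact posterior, to a prescribed accuracy, forever and under every policy.

Existing approximation results do not answer this question. Projection onto general exponential families is studied by Brigo, Hanzon, and Le Gland (1999) and Zhou, Fu, and Marcus (2010). Zhao and Sarmavuori (2023) show that a moment filter converges at each fixed time as the number of moments grows. The time-uniform bound of Boyen and Koller (1998) relies on mixing of the hidden state, which a static parameter lacks. The closest result we know is that of Huggins, Adams, and Broderick (2017), who replace the log-likelihood of a generalized linear model by a fixed polynomial. Under curvature conditions, they bound errors in the mode and in Wasserstein distance by quantities exponentially small in the degree. Those bounds do not shrink with the width of the posterior, so they give neither consistency nor lasting accuracy in total variation.

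We answer the question affirmatively for compact parameter sets and analytic models with a polynomial index. Section 2 explains the idea in an example. Section 3 proves the error bound for all priors and policies, and a version for fixed parameter values under additional conditions. It also shows that the rate is optimal among exponential families and that the exceptional event cannot be removed. Section 4 applies the theory to the models above and to planning, and Section 5 concludes.

## 2 MOTIVATING EXAMPLE: CENSORED OBSERVATIONS WITH MORE MOMENTS

Let $\theta\in[-1,1]$ have a truncated normal prior $\pi_0$. At stage $n$ we choose a threshold $a_n\in[-1,1]$ and learn whether a fresh $\mathcal N(\theta,1)$ sample falls below it. Two-moment matching maintains a belief proportional to $e^{F}\pi_0$ with $F$ quadratic. We allow $F$ to have degree $k$, match $k$ moments, and call the resulting belief $q_n$.

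Polynomials of degree $k$ approximate the log-likelihood to within $Ce^{-ck}$. This suggests an error of order $ne^{-ck}$ after $n$ stages, which is useless on an infinite horizon. However, the remainder can also be made to vanish to third order at any chosen point. If $q_n$ has width $n^{-1/2}$, one stage should then cost only $e^{-ck}n^{-3/2}$, which is summable.

The difficulty is that this reasoning is circular. We need $q_n$ to concentrate in order to show that it is accurate, and accuracy seems to be the only reason for it to concentrate.

We break the circle by first letting the learner's own predictive distributions generate the data. Beside the learner we run an auxiliary SA algorithm whose Lyapunov function is a *polynomial in the unknown parameter*. Moment matching preserves the integral of that polynomial. The convergence proof for the SA algorithm therefore forces $q_n$ to concentrate, whatever its shape. A coupling then carries the conclusion over to the real data.

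## 3 A GENERAL HORIZON-FREE THEORY

### 3.1 Assumptions And Main Results

Let $\Theta\subset\mathbb R^d$ be compact and let $\pi_0$ be a probability measure on it. Each experiment $a$ has an *index* $g_a:\Theta\to Z=[-1,1]^m$, whose coordinates are polynomials of degree at most $r$. Its outcome has density $\ell_a(y\mid g_a(\theta))$ with respect to a measure $\nu_a$, where $\ell_a(\cdot\mid z)$ is a positive probability density for every $z\in Z$. All spaces are standard Borel and all maps are measurable. We write TV for total variation distance and KL for relative entropy.

**Assumption 1** (Analyticity) There are $\delta,B>0$ such that every function
$$f_{a,y}(z)=\log\frac{\ell_a(y\mid z)}{\ell_a(y\mid 0)}$$
extends holomorphically to the $\delta$-neighborhood of $Z$ in $\mathbb C^m$, with $|f_{a,y}|\le B$ there.

**Assumption 2** (Nondegeneracy) There is $\kappa>0$ such that, for all $a,z,z'$,
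$$\mathrm{TV}\big(\ell_a(\cdot\mid z),\ell_a(\cdot\mid z')\big)\ge\kappa|z-z'|.$$

Assumption 2 says that an experiment is informative about its own index. The indices need not determine $\theta$. We call $m,r,\delta,B,\kappa$ the *model constants*.

A policy draws $a_n$ from any distribution that depends on the observed past, after which $Y_{n+1}$ is observed. Let $H_n=(a_0,Y_1,a_1,\dots,Y_n,a_n)$ and $\mathscr F_n=\sigma(H_n)$. We write $\mathbf P_\theta$ for the law of the data at parameter $\theta$, and $\mathbf P$ for the joint law when $\theta\sim\pi_0$. The exact posterior is $\pi_n$.

Let $\mathcal E_k$ consist of the probability measures $e^F\pi_0$ with $F$ a polynomial of degree at most $k$. Starting from $q_0=\pi_0$, define
$$p_{n+1}(d\theta)\propto\ell_{a_n}(Y_{n+1}\mid g_{a_n}(\theta))\,q_n(d\theta),$$
and let $q_{n+1}\in\mathcal E_k$ satisfy
$$\int F\,dq_{n+1}=\int F\,dp_{n+1}\qquad\text{whenever }\deg F\le k. \tag{1}$$
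For an exponential family with bounded statistics, every point in the relative interior of their convex support is the mean of exactly one member (Brown 1986, Theorem 3.6). Since $p_{n+1}$ is equivalent to $\pi_0$, (1) has a unique solution.

**Theorem 1** Under Assumptions 1–2, there are $C,c>0$, depending only on the model constants, such that the following hold with
$$\varepsilon_k=Cd^{C}e^{-ck}$$
for every $k$, every prior and every policy.

(a) For every $\eta>0$,
$$\mathbf P\Big(\sup_{n\ge0}\mathrm{TV}(q_n,\pi_n)>\eta\Big)\le 2\varepsilon_k/\eta .$$

(b) Fix countably many bounded measurable functions on $\Theta$. Outside an event of $\mathbf P$-probability at most $\varepsilon_k$, each of these functions $h$ satisfies
$$\mathrm{Var}_{\pi_n}(h)\to0\quad\Longrightarrow\quad\int\big(h(\vartheta)-h(\theta)\big)^2q_n(d\vartheta)\to0 .$$

Taking $\eta=\sqrt{\varepsilon_k}$ in (a) shows that degree $O(\log(d/\varepsilon))$ gives accuracy $\varepsilon$ forever, with probability $1-\varepsilon$. Part (b) is a counterpart of Doob's (1949) consistency theorem. Outside the exceptional event, a quantity learned by the exact posterior is also learned by moment matching, with no residual bias.

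The next result concerns a fixed parameter value. For $\alpha>0$ and $n_0\ge0$, let $G_n$ be the event that
$$\sum_{t<n}|g_{a_t}(\theta)-g_{a_t}(\theta')|^2\ge\alpha(n-n_0)|\theta-\theta'|^2\qquad\text{for all }\theta,\theta'\in\Theta .$$
Then $G=\bigcap_nG_n$ is the event of persistent excitation. Let $\mu_n$ and $\mu_n^{\pi}$ be the means of $q_n$ and $\pi_n$.

**Theorem 2** Suppose that Assumptions 1–2 hold, $\Theta=[-1,1]^d$, and $\pi_0$ has a density between $1/K$ and $K$. There are $C,c>0$, depending only on $d,K,\alpha,n_0$ and the model constants, with the following property. For every $k$, every policy and every $\theta^*\in\Theta$, outside an event of $\mathbf P_{\theta^*}$-probability at most $Ce^{-ck}$, the event $G$ implies that $\mu_n\to\theta^*$ and that, for all $n\ge1$,
$$\mathrm{TV}(q_n,\pi_n)\le Ce^{-ck}\sqrt{\frac{\log(n+1)}{n}},\qquad|\mu_n-\mu_n^\pi|\le Ce^{-ck}\,\frac{\log(n+1)}{n}.$$

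The family $\mathcal E_k$ has $M\le(k+1)^d$ parameters. For fixed $d$, the error in Theorem 1 is therefore $O(\exp(-cM^{1/d}))$. No exponential family improves on this order, even for a single observation.

**Theorem 3** Let $\pi_0$ be uniform on $[-1,1]^d$. For $a\in[-1,1]^d$, let $Y\in\{0,1\}$ equal $1$ with probability $1/2-a^T\theta/(4d)$. There is $C=C(d)$ such that, for any exponential family with $M\ge1$ real statistics and any base measure, some $a$ has the following property. The posterior given $Y=1$, an outcome of probability $1/2$, is at TV distance at least $\exp(-CM^{1/d})$ from every member of the family.

The exceptional event in Theorem 1 is also unavoidable.

**Theorem 4** Consider tosses of a coin with success probability $\theta\in[0.1,0.9]$. For every even $k\ge2$, there is a prior with $k+2$ atoms, one of them at $\theta^*=1/2$, such that $\mathbf P_{\theta^*}\big(q_n(\{\theta^*\})\to0\big)\ge1/2$.

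Both of these models satisfy Assumptions 1–2.

In Sections 3.2–3.4, constants depend only on the model constants and on any subscript shown. By enlarging $C$ in Theorems 1–2, we may assume that $k$ exceeds a suitable constant.

### 3.2 Moment Matching As Exact Inference For A Jumping Parameter

Put $\mathrm{err}_n=\mathrm{TV}(p_n,q_n)$. We define a second law $\mathbf Q$, under which the same policy is used but the parameter may jump. Draw $\theta_0\sim\pi_0$. At stage $n$, draw $Y_{n+1}$ using the parameter $\theta_n$. Set $\theta_{n+1}=\theta_n$ with probability $\min\{1,(dq_{n+1}/dp_{n+1})(\theta_n)\}$. Otherwise *jump*, by drawing $\theta_{n+1}$ from the normalized measure $(q_{n+1}-p_{n+1})^+$.

If $\theta_n$ has conditional law $q_n$ given $\mathscr F_n$, then it has law $p_{n+1}$ once $Y_{n+1}$ is seen, and $\theta_{n+1}$ has law $q_{n+1}$. By induction,
$$\mathbf Q(\theta_n\in\cdot\mid\mathscr F_n)=q_n,\qquad\mathbf Q(\text{some jump occurs})\le\mathbf E_{\mathbf Q}\sum_{n\ge1}\mathrm{err}_n. \tag{2}$$
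Suppressing the jumps produces $\mathbf P$. The two models can thus be coupled so that their parameters and entire histories agree unless a jump occurs.

Our task is to bound the sum in (2). We begin with a standard approximation fact.

**Lemma 1** Let $f$ be holomorphic and bounded by $1$ on the $\delta$-neighborhood of $Z$. Let $f^l$ be its Chebyshev series truncated at total degree $l$. For each integer $s\ge1$,
$$\|f-f^l\|_{C^s(Z)}\le C_se^{-cl}.$$
If $l\ge s$ and $z_0\in Z$, there is a polynomial $u$ of degree at most $l$ such that, on $Z$,
$$|f-u|\le C_se^{-cl}|z-z_0|^s,\qquad|\nabla(f-u)|\le C_se^{-cl}|z-z_0|^{s-1}.$$

*Proof.* The neighborhood contains a product of Bernstein ellipses. By Cauchy's estimate, the tensor Chebyshev coefficients of total degree $j$ are at most $2^m\varrho^{-j}$ for some $\varrho>1$. The derivatives of order at most $s$ of the corresponding basis polynomials are bounded by $j^{2s}$. Summing over $j>l$ gives the first claim. For the second, add to $f^l$ the Taylor polynomial of $f-f^l$ of degree $s-1$ at $z_0$. ∎

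We apply this to $f_{a,y}$ with $l=\lfloor k/r\rfloor$, so that $u\circ g_a$ has degree at most $k$. The error factor is then $C_s\zeta$, where $\zeta=e^{-c_0k}$ for a constant $c_0>0$. Define the spread of the belief along the next index by
$$R_{n,s}=\Big(\iint|g_{a_n}(\theta)-g_{a_n}(\theta')|^{2s}\,q_n(d\theta)\,q_n(d\theta')\Big)^{1/2}.$$

The next lemma uses the information projection argument familiar from Barron and Sheu (1991).

**Lemma 2** For $k\ge C_s$, we have $\mathbf E_{\mathbf Q}(\mathrm{err}_{n+1}\mid\mathscr F_n)\le C_s\zeta R_{n,s}$.

*Proof.* Fix $\theta'$ and take $u$ from Lemma 1, for $f=f_{a_n,Y_{n+1}}$ and $z_0=g_{a_n}(\theta')$. Put $h=(u-f)\circ g_{a_n}$. For large $k$ we have $|h|\le1$.

The probability measure $\tilde q\propto e^hp_{n+1}\propto e^{u\circ g_{a_n}}q_n$ belongs to $\mathcal E_k$. By (1),
$$\mathrm{KL}(p_{n+1}\|\tilde q)-\mathrm{KL}(p_{n+1}\|q_{n+1})=\mathrm{KL}(q_{n+1}\|\tilde q)\ge0.$$
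Pinsker's inequality now gives
$$2\,\mathrm{err}_{n+1}^2\le\log\!\int e^h\,dp_{n+1}-\int h\,dp_{n+1}\le\int h^2dp_{n+1}\le C_s\zeta^2\!\int|g_{a_n}-z_0|^{2s}\,dp_{n+1}.$$
Under $\mathbf Q$, the conditional mean of $p_{n+1}$ is $q_n$. Take conditional expectations, integrate $\theta'$ against $q_n$, and apply Jensen's inequality. ∎

### 3.3 An Auxiliary Stochastic Approximation Algorithm

We first find statistics whose means are polynomials up to a small bias.

**Lemma 3** There are constants $N,r_1,\kappa_1>0$, statistics $S_a(y)\in\mathbb R^N$ with $|S_a|\le1$, and polynomial maps $\varphi_a:Z\to\mathbb R^N$ of degree at most $r_1$ with $|\varphi_a|\le2$, such that the following holds. The mean of $S_a$ at index $z$ is $\varphi_a(z)+\beta_a(z)$, where
$$|\varphi_a(z)-\varphi_a(z')|\ge\kappa_1|z-z'|,\qquad|\beta_a(z)-\beta_a(z')|\le\tfrac18|\varphi_a(z)-\varphi_a(z')|. \tag{3}$$

*Proof.* Fix $a$. Put $\lambda_z(y)=e^{f_{a,y}(z)}$, and let $\mathbf E_0$ denote expectation under $\ell_a(\cdot\mid0)$. The first two derivatives of $\lambda_z$ in $z$ are uniformly bounded. Assumption 2 gives
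$$\mathbf E_0(\lambda_z-\lambda_{z'})^2\ge4\kappa^2|z-z'|^2 .$$
Writing one factor as an integral of the gradient, we find a point $w$ on the segment from $z'$ to $z$ with
$$\big|\mathbf E_0[(\lambda_z-\lambda_{z'})\nabla\lambda_w]\big|\ge4\kappa^2|z-z'| .$$
Replacing $w$ by $w'$ changes the left side by at most $C|w-w'||z-z'|$.

Let $S_a$ list the vectors $\nabla\lambda_{w'}$ over a sufficiently fine fixed net of points $w'$, scaled so that $|S_a|\le1$. Its mean $\psi(z)=\mathbf E_0[S_a\lambda_z]$ then satisfies $|\psi(z)-\psi(z')|\ge9\kappa_2|z-z'|$ for a constant $\kappa_2>0$.

The function $\psi$ is holomorphic and bounded by $e^B$. By Lemma 1, a truncation $\varphi_a$ of constant degree leaves a remainder $\beta_a$ that is bounded by $1$ and is $\kappa_2$-Lipschitz. Then (3) holds with $\kappa_1=8\kappa_2$. ∎

Consider the polynomials of degree at most $rr_1$, restricted to $\Theta$ and given the supremum norm. This space has dimension $D\le(d+1)^{rr_1}$. By Auerbach's lemma it has a basis $T=(T_1,\dots,T_D)^T$ of unit vectors whose coordinate functionals also have norm one. Hence
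$$\varphi_{a_n}(g_{a_n}(\theta))=X_nT(\theta)$$
for an $N\times D$ matrix $X_n$ with entries in $[-2,2]$.

Let $\chi_n\in\{0,1\}$ be $\mathscr F_n$-measurable. We say that stage $n$ is *selected* if $\chi_n=1$. Starting from $v_0=0$ and $A_0=64ND\,I$, define
$$\begin{aligned}A_{n+1}&=A_n+\chi_nX_n^TX_n,\\ v_{n+1}&=v_n+\chi_nA_{n+1}^{-1}X_n^T\big(S_{a_n}(Y_{n+1})-X_nv_n-\beta_{a_n}(\hat z_n)\big),\end{aligned} \tag{4}$$
where $\hat z_n$ is the lexicographically first minimizer of $|\varphi_{a_n}(z)-X_nv_n|$ over $Z$. This is recursive least squares with a bias correction, and it is used only in the proof. As in the classical analysis of least squares (Lai and Wei 1982), put
$$V_n(\theta)=(T(\theta)-v_n)^TA_n(T(\theta)-v_n),\qquad\gamma_n=\operatorname{tr}(X_nA_n^{-1}X_n^T)\le\tfrac1{16}.$$

At a selected stage, $\det A_{n+1}\ge(1+\gamma_n)\det A_n$. If $L$ of the first $n$ stages are selected, then $\operatorname{tr}(A_0^{-1}A_n)\le D+L/16$. Therefore
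$$\sum_{t<n}\chi_t\gamma_t\le2\log\det(A_0^{-1}A_n)\le2D\log\Big(1+\frac{L}{16D}\Big). \tag{5}$$

The next lemma is the central step.

**Lemma 4** Let $k\ge2srr_1$ and $\bar n\le\infty$. Suppose that $\sum_{t<\bar n}\chi_t\gamma_t\le\Gamma$ for every history. Then
$$\mathbf E_{\mathbf Q}\sup_{n\le\bar n}\Big(\int V_n^s\,dq_n\Big)^{1/2}\le2\,(64ND^2+8s+8\Gamma)^{s/2}.$$

*Proof.* Fix $\theta$, a history and a selected stage $n$. Put $z=g_{a_n}(\theta)$ and $x=X_n(T(\theta)-v_n)$. The residual in (4) equals $x+\xi+\bar\beta$, where
$$\xi=S_{a_n}(Y_{n+1})-\varphi_{a_n}(z)-\beta_{a_n}(z),\qquad\bar\beta=\beta_{a_n}(z)-\beta_{a_n}(\hat z_n).$$
We have $|\xi|\le2$. The choice of $\hat z_n$ gives $|\varphi_{a_n}(z)-\varphi_{a_n}(\hat z_n)|\le2|x|$, so $|\bar\beta|\le|x|/4$ by (3). In particular, $|x+\xi+\bar\beta|^2\le4|x|^2+8$. Expanding the quadratic form,
$$\begin{aligned}V_{n+1}&\le V_n+|x|^2-2x^T(x+\xi+\bar\beta)+\gamma_n|x+\xi+\bar\beta|^2\\&\le V_n-\tfrac14|x|^2-2x^T\xi+8\gamma_n .\end{aligned}$$

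Define
$$U_n=V_n+8s+8\Big(\Gamma-\sum_{t<n}\chi_t\gamma_t\Big)\ge8s .$$
From $1+t\le e^t$ we obtain
$$U_{n+1}^s\le U_n^s\exp\big(-s(|x|^2/4+2x^T\xi)/U_n\big).$$
When $Y_{n+1}$ is drawn at parameter $\theta$, the variable $x^T\xi$ is centered and ranges over an interval of length at most $2|x|$. Hoeffding's lemma yields
$$\int U_{n+1}^s(\theta)\,\ell_{a_n}(y\mid z)\,\nu_{a_n}(dy)\le U_n^s(\theta)\exp\Big(-\frac{s|x|^2}{4U_n}+\frac{2s^2|x|^2}{U_n^2}\Big)\le U_n^s(\theta). \tag{6}$$
At an unselected stage, $U_{n+1}=U_n$.

Now $U_{n+1}^s$ is a polynomial in $\theta$ of degree at most $k$. By (1), $\int U_{n+1}^s\,dq_{n+1}=\int U_{n+1}^s\,dp_{n+1}$. Integrating (6) against $q_n$ therefore shows that $W_n=\int U_n^s\,dq_n$ is a nonnegative $\mathbf Q$-supermartingale.

Ville's inequality gives $\mathbf Q(\sup_nW_n>t^2)\le\min(1,W_0/t^2)$. Integrating over $t$ gives $\mathbf E_{\mathbf Q}\sup_n\sqrt{W_n}\le2\sqrt{W_0}$. Finally, $V_n\le U_n$ and $V_0\le64ND^2$. ∎

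### 3.4 Proof Of Theorem 1

Selecting every stage makes (5) grow with time. This is harmful because a policy may explore a new direction arbitrarily late. We instead run one copy of (4) for each level of accuracy, a device taken from the bandit literature (Auer 2002; He, Zhou, and Gu 2021).

For $j\ge0$, copy $j$ selects stage $n$ exactly when its own value $\gamma_n^{(j)}$ exceeds $4^{-j}$. Copy $0$ selects nothing. Suppose that copy $j\ge1$ has selected $L$ stages, and put $x=L/(16D)$. By (5),
$$8x\le4^j\log(1+x)\le4^j\sqrt x,$$
so $x\le16^j/64$. Using (5) again, Lemma 4 applies to copy $j$ with $\bar n=\infty$ and $\Gamma=6Dj$. This copy selects at most $6Dj4^j$ stages in total.

If $X_n=0$, then $R_{n,3}=0$ by (3). Otherwise some copy selects stage $n$, because $A_n^{(j)}\preceq(1+n)A_0$ for all $j$. Let $j\ge1$ be the least such copy. Then $\gamma_n^{(j-1)}\le4^{1-j}$, so
$$\kappa_1|g_{a_n}(\theta)-g_{a_n}(\theta')|\le|X_n(T(\theta)-T(\theta'))|\le2^{1-j}\Big(V_n^{(j-1)}(\theta)^{1/2}+V_n^{(j-1)}(\theta')^{1/2}\Big).$$
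Hence
$$R_{n,3}\le C8^{-j}\sup_t\Big(\int\big(V_t^{(j-1)}\big)^3dq_t\Big)^{1/2}.$$
Group the stages by $j$, and apply Lemmas 2 and 4 with $s=3$:
$$\mathbf E_{\mathbf Q}\sum_{n\ge1}\mathrm{err}_n\le C\zeta\sum_{j\ge1}Dj4^j\,8^{-j}(D^2+Dj)^{3/2}\le CD^4\zeta\le\varepsilon_k. \tag{7}$$
Thus the coupling of Section 3.2 fails with probability at most $\varepsilon_k$.

*Part (a).* Let $\tau$ be a bounded stopping time. By (2) and the coupling, the laws $\mathbf P(dH_\tau)\pi_\tau(d\theta)$ and $\mathbf Q(dH_\tau)q_\tau(d\theta)$ are within $\varepsilon_k$ in TV. The second is within $\varepsilon_k$ of $\mathbf P(dH_\tau)q_\tau(d\theta)$. Therefore
$$\mathbf E_{\mathbf P}\,\mathrm{TV}(q_\tau,\pi_\tau)\le2\varepsilon_k .$$
Let $\tau$ be the first time the distance exceeds $\eta$, truncated at $n$, and let $n\to\infty$.

*Part (b).* By (7), there are finitely many jumps $\mathbf Q$-almost surely, so $\theta_n$ eventually equals some $\theta_\infty$.

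We claim that the law of $(\theta_\infty,H_\infty)$ is absolutely continuous with respect to $\mathbf P$. For each $t$, the law of $(\theta_t,H_t)$ is absolutely continuous with respect to its counterpart under $\mathbf P$, because likelihoods are positive and $q_t\ll\pi_0$. This property persists if the process is continued from time $t$ with jumps suppressed. Hence a $\mathbf P$-null set is also null on the event that no jump occurs after $t$. Taking the union over $t$ proves the claim.

Let $I=\{\mathrm{Var}_{\pi_n}(h)\to0\}$ and $\hat h=\limsup_n\int h\,d\pi_n$. Both are determined by $H_\infty$. Martingale convergence gives $h(\theta)=\hat h$ on $I$, $\mathbf P$-almost surely. By the claim, $h(\theta_\infty)=\hat h$ on $I$, $\mathbf Q$-almost surely. Dominated convergence for conditional expectations along a filtration (Hunt's lemma) now gives, for $i=1,2$,
$$\int h^i\,dq_n=\mathbf E_{\mathbf Q}\big(h(\theta_n)^i\mid\mathscr F_n\big)\to\mathbf E_{\mathbf Q}\big(h(\theta_\infty)^i\mid\mathscr F_\infty\big)=\hat h^i\quad\text{on }I.$$
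The implication in (b) therefore holds almost surely for $(\theta_\infty,H_\infty)$, simultaneously for countably many $h$. The law of this pair is within $\varepsilon_k$ of $\mathbf P$. ∎

### 3.5 Proof Of Theorem 2

Constants may now also depend on $d,K,\alpha,n_0$. We use the Markov polynomial inequality: a polynomial $F$ of degree $k$ on an interval of length $\lambda$ satisfies $\sup|F'|\le2k^2\sup|F|/\lambda$. In particular, the maps $g_a$ are uniformly Lipschitz.

Define
$$L_{t,n}(\theta)=\prod_{i=t}^{n-1}\frac{\ell_{a_i}(Y_{i+1}\mid g_{a_i}(\theta))}{\ell_{a_i}(Y_{i+1}\mid g_{a_i}(\theta^*))},\qquad I_{t,n}(\theta)=\sum_{i=t}^{n-1}|g_{a_i}(\theta)-g_{a_i}(\theta^*)|^2 .$$
The density of $\mathbf Q$ with respect to $\mathbf P_{\theta^*}$ on $\mathscr F_n$ is $\Lambda_n=\prod_{i<n}\int L_{i,i+1}\,dq_i$. Let $\eta\in(0,1/2)$, to be chosen below, and put $w_n=(n+1)/\eta$.

*Step 1: likelihood bounds.* We claim that there is an event $\Omega$ with $\mathbf P_{\theta^*}(\Omega)\ge1-C\eta$ on which, for all $n\ge1$, $t\le n$ and $\theta$,
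$$\Lambda_n\le1/\eta,\qquad w_n^{-C}e^{-CI_{t,n}}\le L_{t,n}\le w_n^{C}e^{-\kappa^2I_{t,n}}. \tag{8}$$

The first bound is Ville's inequality. For the others, let $x=|g_{a_i}(\theta)-g_{a_i}(\theta^*)|$. The corresponding increment of $\log L_{t,n}$ is bounded by $Cx$, and its conditional mean lies in $[-Cx^2,-2\kappa^2x^2]$. By Hoeffding's lemma, for a small constant $\lambda>0$, both
$$\big(L_{t,n}e^{\kappa^2I_{t,n}}\big)^\lambda\qquad\text{and}\qquad L_{t,n}^{-1}e^{-CI_{t,n}}$$
have mean at most one. Each exceeds $w_n^{d+3}$ with probability at most $w_n^{-d-3}$. Take a union bound over $n$, over $t\le n$, and over a $1/n$-net of $\Theta$. Since $\log L_{t,n}$ and $I_{t,n}$ are $Cn$-Lipschitz, (8) follows.

Define the decreasing boxes
$$\Theta_n=\{\theta\in\Theta:|\theta-\theta^*|_\infty\le\rho_n\},\qquad\rho_n=K_1\sqrt{(\log w_n)/n},\qquad K_1\ge1 .$$
Their sides have length at least $1/n$. We always have $I_{0,t}\le Ct|\theta-\theta^*|^2$. So there is a constant $c_1>0$ such that, on $G$,
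$$I_{t,n}\ge\tfrac12\alpha n|\theta-\theta^*|^2-C\qquad\text{for }t\le c_1n .$$
We can therefore fix $K_1$, and then an integer $b$, both independent of $\eta$, such that on $\Omega\cap G$
$$\begin{aligned}&L_{t,n}\le Cw_n^{-d-2}\quad\text{off }\Theta_n\text{ when }t\le c_1n,\\&L_{0,n}\ge w_n^{-b}\quad\text{on }\Theta_n,\qquad L_{t,n}\le w_n^b\quad\text{on }\Theta .\end{aligned} \tag{9}$$
Also, $L_{0,n}\ge c$ within distance $1/n$ of $\theta^*$. Hence
$$\int_{\Theta_n}L_{0,n}\,d\pi_0\ge cn^{-d}. \tag{10}$$

Now set
$$b'=b+d+4,\qquad s=4b'+1,\qquad\eta=\zeta^{1/(4b')},\qquad\sigma_n=\sqrt\zeta\,(n+1)^{-b'}=\eta^{b'}w_n^{-b'} .$$
Let $\tau$ be the first $n$ with $\mathrm{err}_n>\sigma_n$.

*Step 2: large errors are rare under $\mathbf Q$.* Run (4) with every stage selected. By (5), Lemma 4 applies up to time $n$ with $\Gamma=2D\log(1+n)$. On $G_n$,
$$\kappa_1^2\alpha(n-n_0)|\theta-\theta'|^2\le(T(\theta)-T(\theta'))^TA_n(T(\theta)-T(\theta'))\le2V_n(\theta)+2V_n(\theta').$$
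Since $R_{n,s}$ is also bounded, we get
$$\mathbf E_{\mathbf Q}(R_{n,s}1_{G_n})\le C\Big(\frac{\log(n+2)}{n+1}\Big)^{s/2}\le C(n+1)^{-2b'}.$$
By Lemma 2 and Markov's inequality,
$$\mathbf Q(\tau=n,\;G_{n-1})\le C\sqrt\zeta\,n^{-b'}. \tag{11}$$

*Step 3: change of measure.* Let $\Delta_n=\log(dq_n/dp_n)$ and $\bar\Delta_n=\sum_{t\le n}\Delta_t$. Then
$$\Lambda_np_n=e^{\bar\Delta_{n-1}}L_{0,n}\pi_0,\qquad\Lambda_nq_n=e^{\bar\Delta_n}L_{0,n}\pi_0. \tag{12}$$
We show by induction that, for large $k$, on $\Omega\cap G$,
$$\sup_{\Theta_n}\big(|\Delta_n|+|\nabla\Delta_n|\big)\le\eta n^{-2}\qquad\text{for all }n<\tau. \tag{13}$$

The induction hypothesis gives $|\bar\Delta_{n-1}|\le1$ on $\Theta_n$. By (8), (9) and (12), the density of $p_n$ is at least $c\eta w_n^{-b}$ there. Since $\int|e^{\Delta_n}-1|\,dp_n\le2\sigma_n$, the Lebesgue average of $|e^{\Delta_n}-1|$ over $\Theta_n$ is at most $C\sigma_nw_n^{b+d+1}$.

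The function $\Delta_n$ is a polynomial of degree at most $k$ minus the latest log-likelihood. Lemma 1, centered at the index of $\theta^*$, gives $\Delta_n=F+h$ with $\deg F\le k$ and
$$|h|+|\nabla h|\le C\zeta\rho_n^{s-1}\le C\sigma_n\qquad\text{on }\Theta_n .$$
Let $F^*=\sup_{\Theta_n}|F|$. By the polynomial inequality, $|\nabla F|\le Ck^2nF^*$ on $\Theta_n$, and $|F|\ge F^*/2$ on a sub-box of relative volume $(4dk^2)^{-d}$. Because $|e^x-1|\ge\min(|x|,1)/2$,
$$\min(F^*/2-C\sigma_n,\,1)\le Ck^{2d}\sigma_nw_n^{b+d+1}=Ck^{2d}\eta^{b'}w_n^{-3}.$$
Since $\eta$ is exponentially small in $k$, this proves (13) for large $k$.

By (10), (12) and (13), we have $\Lambda_n\ge cn^{-d}$ for $1\le n<\tau$. The same holds at $n=\tau$ with a smaller $c$, because $\Lambda_n\ge e^{-2B}\Lambda_{n-1}$. Using (11),
$$\begin{aligned}\mathbf P_{\theta^*}(\Omega,\;G,\;\tau<\infty)&\le\sum_n\mathbf P_{\theta^*}\big(\tau=n,\;G_{n-1},\;\Lambda_n\ge cn^{-d}\big)\\&\le C\sum_nn^d\,\mathbf Q(\tau=n,\;G_{n-1})\le C\sqrt\zeta .\end{aligned}$$

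*Step 4: comparison of the posteriors.* Work on $\Omega\cap G\cap\{\tau=\infty\}$. Telescoping gives
$$\Lambda_nq_n=L_{0,n}\pi_0+\sum_{t=1}^nL_{t,n}\,\Lambda_t(q_t-p_t).$$
The measure $\Lambda_t|q_t-p_t|$ has mass at most $2\sigma_t/\eta$. Apply the first bound in (9) to the leading term and to the terms with $t\le c_1n$, and the last bound to the others:
$$\Lambda_nq_n(\Theta\setminus\Theta_n)\le Cw_n^{-d-2}+Cnw_n^{b-b'}\le Cw_n^{-d-2}.$$
Thus $q_n(\Theta\setminus\Theta_n)\le C\eta/n$, and so $\mu_n\to\theta^*$. By (9) and (10), $\pi_n$ satisfies the same tail bound.

On $\Theta_n$, the density $dq_n/d\pi_n$ is proportional to $e^{\bar\Delta_n}$, and $|\nabla\bar\Delta_n|\le2\eta$. The two laws conditioned on $\Theta_n$ are therefore within $C\eta\rho_n$ in TV, and their means are within $C\eta\rho_n^2$. Adding the tails and using $\eta\log(1/\eta)\le C\sqrt\eta$ completes the proof. ∎

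### 3.6 Proofs Of Theorems 3 And 4

*Proof of Theorem 3.* Constants here depend only on $d$. The posterior has density $1-a^T\theta/(2d)\in[1/2,3/2]$ with respect to $\pi_0$. Summing over multi-indices $\iota$, write
$$\mathcal K(a,\theta)=1-\log\Big(1-\frac{a^T\theta}{2d}\Big)=\sum_\iota c_\iota a^\iota\theta^\iota,\qquad c_\iota\ge(4d)^{-|\iota|}.$$

Let $l$ be the least integer with $J=(l+1)^d>M+2$, so that $l\le3M^{1/d}$. Let $x_1,\dots,x_J$ be the grid $\{0,1/l,\dots,1\}^d$, and let $\mathcal V=(x_i^\iota)_{\iota\in\{0,\dots,l\}^d}$ be its tensor Vandermonde matrix. Then
$$\big(\mathcal K(x_i,x_j)\big)_{i,j}\succeq(4d)^{-dl}\,\mathcal V\mathcal V^T .$$
The one-dimensional Lagrange polynomials of this grid have coefficients at most $(4e)^l$ in absolute value, so $\|\mathcal V^{-1}\|\le e^{Cl}$. The kernel matrix therefore has least eigenvalue at least $e^{-Cl}$.

Suppose that, for each $a=x_i$, some member of the family is within $\varepsilon$ of the posterior. Let $h_i$ be the density of its absolutely continuous part with respect to $\pi_0$. Outside a set of $\pi_0$-measure at most $2J\sqrt\varepsilon$, every $h_i$ is within $\sqrt\varepsilon$ of the corresponding posterior density.

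We may assume that $J\sqrt\varepsilon$ is below a small constant, since otherwise we are done. We can then choose points $\theta_j$ outside that set with $|\theta_j-x_j|\le C(J\sqrt\varepsilon)^{1/d}$.

The matrix $\big(1-\log h_i(\theta_j)\big)_{i,j}$ has rank at most $M+2<J$. The statistics contribute $M$, and the normalizing constant and the base measure contribute one each. Its entries differ from $\mathcal K(x_i,x_j)$ by at most $C(J\sqrt\varepsilon)^{1/d}$. Hence $CJ(J\sqrt\varepsilon)^{1/d}\ge e^{-Cl}$, which gives $\varepsilon\ge e^{-C'l}$. ∎

*Proof of Theorem 4.* Take distinct atoms $x_0,\dots,x_k\in[0.1,0.2]$ in addition to $\theta^*$. Let $\lambda_j$ be the Lagrange weights, so that $F(\theta^*)=\sum_j\lambda_jF(x_j)$ whenever $\deg F\le k$.

The expected log-likelihood under $\theta^*$ is $L(x)=\frac12\log(x(1-x))$. As the atoms tend to $0.1$, interpolation tends to Taylor expansion. So for every $i$,
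$$\sum_j\lambda_jL(x_j)-L(x_i)\;\to\;\frac12\sum_{j=1}^k\frac{(-1)^{j+1}4^j-(4/9)^j}{j}.$$
Pairing consecutive terms shows that the limit is negative for even $k$. Fix the atoms so that all $k+1$ left sides are below $-2\gamma$ for some $\gamma>0$.

Put $\rho_n=\max_iq_n(\theta^*)/q_n(x_i)$, and write $[x]$ for the unit mass at $x$. For $\omega>0$, the signed measure
$$q=p_{n+1}+\big(\omega q_n(\theta^*)-p_{n+1}(\theta^*)\big)\Big([\theta^*]-\sum_j\lambda_j[x_j]\Big)$$
has the moments required by (1). If it is positive, it belongs to $\mathcal E_k$ exactly when
$$\log\omega=\sum_j\lambda_j\log\big(q(x_j)/q_n(x_j)\big). \tag{14}$$

The ratios $p_{n+1}/q_n$ lie in $[1/9,9]$. On the range $|\log\omega|\le1+(\log9)\sum_j|\lambda_j|$, we have $q(x_j)=p_{n+1}(x_j)(1+O(\rho_n))$. For small $\rho_n$, the intermediate value theorem gives a solution of (14) in this range. By uniqueness, this solution yields $q_{n+1}$.

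Since $\sum_j\lambda_j=1$, it follows that while $\rho_n$ is small, $\log(q_n(\theta^*)/q_n(x_i))$ has increment
$$\sum_j\lambda_j\log\ell(Y_{n+1}\mid x_j)-\log\ell(Y_{n+1}\mid x_i)+O(\rho_n),$$
where $\ell(y\mid x)=x^y(1-x)^{1-y}$. The leading terms are i.i.d. with mean below $-2\gamma$. By the strong law, there is $K_2$ such that, with probability at least $1/2$, all $k+1$ sequences of partial sums stay below $K_2-\gamma n$.

Give the $x_i$ equal prior mass and make $\rho_0>0$ sufficiently small. On this event, induction yields $\rho_n\le\rho_0e^{K_2+1-\gamma n}$, because the accumulated $O(\rho_t)$ terms stay below one. ∎

## 4 APPLICATIONS OF THE THEORY

### 4.1 Censored Normal Models: Markets And Games

Suppose that an experiment specifies a vector $x$ and one or two distinct thresholds in $[-L,L]$. It reveals which of the resulting intervals contains a $\mathcal N(x^T\theta,\lambda^2)$ sample, where $\lambda$ is known and $|x^T\theta|\le L$ on $\Theta$.

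Two thresholds describe a dealer's bid and ask prices. One threshold, with $x$ the difference of two team indicators, describes a game. The prior may have any dependence structure.

**Proposition 1** Theorem 1 holds for this model, with constants depending only on $L$ and $\lambda$, under every adaptive rule for choosing vectors and thresholds.

*Proof.* Take $z=x^T\theta/L$. The probability of the leftmost interval has derivative in $z$ bounded away from zero, which gives Assumption 2.

For a half-line, the outcome probability is entire in $z$ and positive for real $z$. Compactness of the set of thresholds gives Assumption 1. For a bounded interval $I$, the likelihood ratio is
$$e^{-L^2z^2/(2\lambda^2)}\,\mathbf E\big(e^{LzW/\lambda^2}\mid W\in I\big),\qquad W\sim\mathcal N(0,\lambda^2).$$
Since $|W|\le L$ on $I$, the expectation is bounded and has real part bounded away from zero on a fixed complex neighborhood of $[-1,1]$. This holds however short $I$ is. ∎

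The same proof allows $x^T\theta$ to be replaced by a bounded polynomial of fixed degree, such as a bilinear interaction between players. Such models are typically neither log-concave nor identifiable.

### 4.2 Demand Curves And Multimodal Likelihoods

**Proposition 2** (a) Suppose that a price $a$ is accepted with a probability that is a polynomial in $\theta$ of degree at most $r$ and lies in a fixed compact subinterval of $(0,1)$. Then Theorem 1 applies.

(b) Suppose that the observations are i.i.d. Cauchy with unit scale and location $L\theta$, where $L>0$ and $\theta\in[-1,1]$. Let the prior density be bounded above and away from zero. Then Theorem 2 applies, and $G$ always holds with $\alpha=1$ and $n_0=0$.

*Proof.* In (a), let the index be an affine rescaling of the acceptance probability. Both assumptions are then immediate.

In (b), take $g(\theta)=\theta$. The function $\log(1+y^2)-\log(1+(y-Lz)^2)$ is holomorphic and bounded, uniformly in $y$, within distance $1/(2L)$ of $[-1,1]$. The event $\{Y\le0\}$ gives Assumption 2. ∎

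### 4.3 Planning With Approximate Beliefs

Let $W(a,\theta)\in[0,1]$ be a reward, and let the weights $\omega_n\ge0$ sum to one. This covers averages over any finite horizon and normalized discounted sums. The true value of a policy is $\sum_n\omega_n\mathbf E_{\mathbf P}W(a_n,\theta)$.

A planner who treats $q_n$ as exact faces a Markov decision problem on the finite-dimensional space $\mathcal E_k$. Its rewards are $\int W(a_n,\cdot)\,dq_n$, and its transitions are generated by the predictive law of $q_n$.

**Proposition 3** Under Assumptions 1–2, the true and planned values of every policy differ by at most $\varepsilon_k$. A policy that is optimal for the planner is within $2\varepsilon_k$ of the Bayes optimum over all history-dependent policies, for every choice of weights.

*Proof.* By (2), the planned value is $\sum_n\omega_n\mathbf E_{\mathbf Q}W(a_n,\theta_n)$. The first claim follows from the coupling and (7). Applying it to the planner's policy and to any competitor gives the second. ∎

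## 5 CONCLUSION

For analytic models with a nondegenerate polynomial index on a compact set, moment matching is exact inference for a parameter that very rarely jumps. The chance of even one jump over an infinite horizon is exponentially small in the degree $k$, for every prior and policy. In fixed dimension, $O(\log^d(1/\varepsilon))$ belief parameters therefore suffice forever. In the worst case, an exponential family needs that many for a single observation.

The results assume that the model is correctly specified and that (1) is solved exactly. They bound the size of the belief and not the cost of the integrals in each update. Because the constants are not explicit, they give no numerical guarantee for $k=2$. We leave open the case of unbounded parameter sets, and whether a guarantee at every parameter value holds without excitation.
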